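\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[parfill]{parskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\T}{^{\top}}

\title{An exact linear MIP framework for non-convex uniform price electricity auctions with interpolated bids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Madani and Van Vyve showed that the outcomes of a European day-ahead auction with block and complex orders are described by a MILP whose only binary variables are the acceptance decisions. Their theorem and its later extensions need stepwise bid curves. The market also admits interpolated (piecewise linear) curves, for which the known exact formulations use a quadratic constraint, complementarity constraints or further binary variables. We make three contributions. First, we remove the stepwise assumption: we give an exact linear formulation for piecewise linear curves, with no auxiliary integer variable. It has polynomial size. For the original bidding products, a fixed network and a fixed horizon, the number of constraints stays linear in the number of bids, up to an additive logarithmic term. Second, we linearize exactly the welfare and the income of any order, and hence minimum income conditions of orders with interpolated suborders. Third, we show that the degree of the curves cannot be raised: one parabolic curve can force every exact MILP to have exponential size, even with real coefficients and auxiliary integer variables.
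\end{abstract}

\section{Introduction}

\subsection{Equilibrium and exact formulations in non-convex day-ahead auctions}

Indivisible orders may prevent a day-ahead auction from having an equilibrium with uniform prices. One response is to price the integer decisions as well \cite{oneill}. European power exchanges instead keep uniform prices, require equilibrium once the non-convex orders have been selected, and allow profitable non-convex orders to be rejected \cite{euphemia}. Whether a selection is admissible then depends on the prices it induces, so a formulation must describe selections, quantities and prices together.

The textbook formulation has one binary variable per complementarity condition \cite{fortuny}. Madani and Van Vyve avoid these variables through strong duality, first for block bids \cite{mvv15} and then in the framework \cite{mvv17} that we improve here. Theorem~1 of \cite{mvv17} states that, within a given price range, one MILP describes the primal, dual and complementarity conditions of all selections of block and complex orders. It leads to an exact linearization of the minimum income condition (MIC), a similar one being found independently in \cite{fernandez}.

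Minimum acceptance ratios, start-up costs and load gradients were added in \cite{mvv18}. The Italian purchase price is handled in \cite{savelli} with extra binary variables, and the recent article \cite{wang} studies a different pricing rule. In these extensions bid curves are stepwise, so that welfare is linear.

\subsection{Interpolated bids in the PCR market}

The Price Coupling of Regions (PCR) market also accepts \emph{interpolated} hourly bids, whose limit price moves linearly with the executed quantity \cite{euphemia}. Welfare is then concave quadratic. Martin, M\"uller and Pokutta \cite{martin} treat such curves with equilibrium constraints and decomposition. In \cite{mvv15} they are treated, for block bids, by quadratic programming duality. This needs no extra binary variable, but the equality of objectives becomes a dense quadratic constraint. Incomes of interpolated bids are quadratic too.

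A convex quadratic constraint has small polyhedral approximations \cite{btn,kocuk}. These do not give an exact description, and an arbitrarily small price error can change which selections are admissible (section~\ref{sec:toy}). An exact MILP is known for convex quadratic problems with indicators \cite{wei}, but there the binary variables themselves say which linear system the continuous variables solve. In an auction, the acceptance decisions do not directly say which bids are marginal or which lines are congested.

\subsection{Contribution and structure of this article}

Section~\ref{sec:framework} extends Theorem~1 of \cite{mvv17} to interpolated bids, and to orders with arbitrary linear constraints. The formulation remains linear and exact, and has no new integer variable (Theorem~\ref{thm:main}). Section~\ref{sec:mic} does the same for incomes and MIC conditions (Theorem~\ref{thm:income}). Section~\ref{sec:use} applies this to the PCR market, and proves that no compact analogue exists for curves of degree two (Theorem~\ref{thm:lower}). We know of no earlier exact compact MILP for interpolated bids without auxiliary integer variables, even when blocks are the only non-convex orders.

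The idea is to embed a linear program, the \emph{pilot}, which approximates the auction. We discard its quantities and prices. Its complementarity conditions force certain continuous variables to be $0$ or $1$, and these select a linear system that clears the true auction exactly.

Several ingredients are classical. Products with binary variables are linearized as in \cite{glover}. Approximation by repeated folding comes from \cite{btn}, and for the square function from \cite{yarotsky,beach}. Recovering active constraints from a nearly optimal point is the rounding argument of polynomial algorithms for quadratic programming \cite{ktk}. The lower bound adapts a dimension argument from algebraic complexity \cite{shoup}. A formulation of some polynomial size could also be sought by writing a quadratic programming solver as a Boolean circuit, and the circuit as linear inequalities \cite{yannakakis}. That route spends constraints on every bit operation of the solver. Ours uses a constant number of copies of the market constraints and one folding chain per bid \emph{curve}, however many pieces it has.

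Our results concern exactness and size. Unlike \cite{mvv17}, we use auxiliary continuous variables. Our worst-case constants have polynomial encoding length but are far too large for floating-point solvers, and we make no claim about running times.

\section{A linear primal-dual framework for interpolated bids}\label{sec:framework}

\subsection{Interpolated bids and price-based decisions: a toy example}\label{sec:toy}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Bids & Power (MW) & Limit price (EUR/MW)\\ \hline
A: interpolated sell bid & 30 & from 0 to 30\\ \hline
B: buy block bid & 10 & 10\\ \hline
\end{tabular}
\caption{A toy instance}\label{tab:toy}
\end{table}

In Table~\ref{tab:toy}, accepting B executes one third of A at the price $10$. The block makes no loss, so this outcome is admissible, and its welfare is $100-50=50$.

Now replace A by $2^k$ equal steps, each priced at its midpoint. Accepting B gives the price $10+5(-1)^k2^{-k}$. For every even $k$, however large, B would lose money and must be rejected, and the welfare is $0$. Yet each of these approximations correctly finds that A is fractionally executed when B is accepted. Given that fact, the exact price solves a linear system. The pilot supplies information of this kind in general.

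\subsection{Unrestricted welfare optimization}\label{sec:model}

\subsubsection*{Notation}

\begin{tabular}{ll}
$c\in C$ & participants, i.e. the orders and the network operator\\
$L$, $T$ & sets of locations and time slots\\
$x=(x_h)$, $y=(y_j)$ & continuous and binary variables; $x_c,y_c$ are those owned by $c$\\
$A_cx_c\le b_c+B_cy_c$ & constraints of $c$, with multipliers $v_c$\\
$P_cx_c+R_cy_c$ & net purchases of $c$, one entry per location and slot\\
$\ell_c\T x_c+\mu_c\T y_c-\frac12x_c\T\Gamma_cx_c$ & utility of $c$, with $\Gamma_c$ diagonal, of entries $\gamma_h\ge0$\\
$H=\{h:\gamma_h>0\}$ & interpolated bids\\
$\pi$ & uniform prices, one per location and slot\\
$\pay_c=\pi\T(P_cx_c+R_cy_c)$ & payment made by $c$
\end{tabular}

\medskip
With $A$, $B$ and $\Gamma$ block diagonal, the welfare problem is to maximize
\begin{equation}\label{welfare}
\ell\T x+\mu\T y-\tfrac12x\T\Gamma x
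\end{equation}
subject to
\begin{equation}\label{primal}
Ax\le b+By\quad[v],\qquad Px+Ry=0\quad[\pi],\qquad y\text{ binary}.
\end{equation}
We assume that, for binary $y$, the constraints $Ax\le b+By$ imply $0\le x_h\le1$ for all $h\in H$. Other continuous variables may be unbounded.

An hourly bid of quantity $Q_h$ (positive for demand), with a price running from $\lambda^0_h$ to $\lambda^1_h$, has $x_h\in[0,1]$, $\ell_h=Q_h\lambda_h^0$ and $\gamma_h=Q_h(\lambda_h^0-\lambda_h^1)$. A block bid is a single variable $y_j$. A MIC bid has one binary variable $y_c$ and hourly suborders with $0\le x_h\le y_c$. The network operator has linear constraints, zero utility and no binary variable. The market of \cite{mvv17} consists of these products with $\Gamma=0$. Load gradients, minimum acceptance ratios and start-up costs only add rows to $A_c$ or entries to $\mu_c$.

For fixed $y$, writing each balance equation as two inequalities, we obtain
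\[
\mathrm{QP}(y):\qquad \max\ f(x):=\ell\T x-\tfrac12x\T\Gamma x\quad\text{subject to}\quad \sigma(x):=g+Ey-Gx\ge0 .
\]
Four parameters measure an instance.

\emph{Size.} $N$ is one plus the number of variables $x,y$ plus the number of rows of $G$.

\emph{Data.} The data are rational, and after scaling we take them to be integers. The integer $U\ge2$ bounds their absolute values, as well as the constant $\bar\pi$ in the price range condition of \cite{mvv17}:
\begin{equation}\label{range}
\|\pi\|_\infty\le\bar\pi .
\end{equation}

\emph{Curves.} We are given a partition of $H$ into $r$ \emph{curves} $H_1,\dots,H_r$ with the following property: in any optimal solution of any $\mathrm{QP}(y)$, each curve has at most one $h$ with $0<x_h<1$. Singletons always qualify, so this is no restriction. The interpolated pieces of one monotone hourly bid curve qualify too. Indeed, a piece is fractionally executed only if the market price lies in its open price interval, and these intervals are disjoint.

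\emph{Sectors.} We are given a partition of the continuous variables into \emph{sectors}, such that each row of $G$ and each curve involves one sector only. A single sector always qualifies, and so do the time slots if no row links them. A row of $G$ is a \emph{bound} if it is zero or has a single nonzero entry, equal to $\pm1$. For each sector we count its curves plus its rows that are not bounds, and $m$ is the largest count.

\subsection{Duality, uniform prices and payments}

A triple $(y,x,\pi)$ is an \emph{outcome} if \eqref{primal} holds and each $x_c$ maximizes the utility of $c$ minus its payment, under its own constraints and for the given $y_c$. By the KKT conditions, this means that some $v$ satisfies
\begin{gather}
\Gamma x+A\T v+P\T\pi=\ell,\qquad v\ge0,\label{dual}\\
v_i\,(b+By-Ax)_i=0\qquad\forall i.\label{cc}
\end{gather}
The shadow prices of the binary decisions are the linear expressions
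\[
d:=\mu+B\T v-R\T\pi .
\]
For a block bid, $d_j$ is its gain if executed. Its loss is thus $\max(0,-y_jd_j)$, and its opportunity cost is $\max(0,(1-y_j)d_j)$.

\begin{lemma}[Duality gap and payments]\label{lem:gap}
Assume \eqref{primal} and \eqref{dual}. Then \eqref{cc} holds if and only if
\begin{equation}\label{gap}
\ell\T x+\mu\T y-x\T\Gamma x\ \ge\ b\T v+y\T d .
\end{equation}
In that case, for every $c$,
\begin{equation}\label{pay}
\pay_c=\ell_c\T x_c+\mu_c\T y_c-x_c\T\Gamma_cx_c-b_c\T v_c-y_c\T d_c .
\end{equation}
\end{lemma}

\begin{proof}
Substituting for $A_c\T v_c$ from \eqref{dual}, and for $B_c\T v_c$ from the definition of $d$, gives
\[
v_c\T(b_c+B_cy_c-A_cx_c)=b_c\T v_c+y_c\T d_c+x_c\T\Gamma_cx_c-\ell_c\T x_c-\mu_c\T y_c+\pay_c .
\]
The left side is a sum of nonnegative terms, and the payments add up to zero by the balance equations. Both claims follow.
\end{proof}

This is the duality argument of \cite{mvv15,mvv17}. What stands in the way of a MILP is the term $x\T\Gamma x$.

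We call $(x,u)$ a \emph{KKT pair} of $\mathrm{QP}(y)$ if $\sigma(x)\ge0$, $u\ge0$, $\Gamma x+G\T u=\ell$ and $u\T\sigma(x)=0$. An outcome gives one, with $u=(v,\pi^+,\pi^-)$. For a KKT pair $(x^*,u^*)$ and any feasible $x$, expanding $f$ at $x^*$ yields
\begin{equation}\label{growth}
f(x^*)-f(x)=(u^*)\T\sigma(x)+\tfrac12\sum_{h\in H}\gamma_h(x_h-x_h^*)^2 .
\end{equation}
Hence $x^*$ is optimal, and all optimal solutions agree on $H$. In particular, $x\T\Gamma x$ is determined by $y$ at an outcome. We now compute it by linear constraints.

\subsection{The pilot program}

Set
\[
K=\lceil(4m+4)\log_2(NU)\rceil,\qquad \delta=4^{-K},\qquad \eta=NU\,2^{-K},\qquad
\alpha_h=\delta\left\lceil\frac{\sqrt{\gamma_h}}{U\delta}\right\rceil .
\]
For $a=(a_0,\dots,a_K)$, let $\varphi(a)=\delta+\sum_{s=1}^K4^{-s}(2a_s+1)$, and consider the $2K+1$ linear inequalities
\begin{equation}\label{fold}
a_s\ge2|a_{s-1}|-1\quad(s=1,\dots,K),\qquad a_K\le1 .
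\end{equation}

\begin{lemma}[Folding, cf. \cite{btn,yarotsky,beach}]\label{lem:fold}
Conditions \eqref{fold} imply $\varphi(a)\ge a_0^2$. Every $a_0\in[-1,1]$ extends to a solution of \eqref{fold} with $\varphi(a)\le a_0^2+\delta$.
\end{lemma}

\begin{proof}
We have $4a_{s-1}^2-a_s^2\le2a_s+1$ and $|a_K|\le1$. Multiplying by $4^{-s}$ and summing gives $\varphi(a)\ge a_0^2+\delta(1-a_K^2)\ge a_0^2$. If $|a_0|\le1$, the choice $a_s=2|a_{s-1}|-1$ stays in $[-1,1]$ and gives $\varphi(a)=a_0^2+\delta(1-a_K^2)$.
\end{proof}

The pilot has variables $\hat x$, $\tau_h$ for $h\in H$, $a_{k,1},\dots,a_{k,K}$ for each curve $k$, and $e_i$ for each row $i$ of $G$. We abbreviate $a_{k,0}=\sum_{h\in H_k}\alpha_h\tau_h$. The program $\mathrm{LP}(y)$ is
\[
\max\ \hat f:=\ell\T\hat x-\frac12\sum_{h\in H}\gamma_h(\hat x_h-\tau_h)-\frac{U^2}{2}\sum_{k=1}^r\varphi(a_k)-\delta\sum_ie_i
\]
subject to
\begin{align}
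&\sigma(\hat x)\ge0,\qquad e\ge0,\nonumber\\
&0\le\tau_h\le\hat x_h,\qquad\tau_h\le1-\hat x_h&&\forall h\in H,\nonumber\\
&a_k\text{ satisfies }\eqref{fold}&&\forall k,\nonumber\\
&\sigma_i(\hat x)+e_i\ge\eta&&\forall i\quad[\nu_i].\label{threshold}
\end{align}
Here $\tau_h$ plays the role of the distance from $\hat x_h$ to $\{0,1\}$. At a true optimum at most one such distance per curve is nonzero, which is why a whole curve can share one folding chain. Rows \eqref{threshold} detect the constraints that are nearly tight.

\begin{lemma}[The pilot finds an exact active set]\label{lem:pilot}
Let $y$ be binary, and suppose that $\mathrm{QP}(y)$ has an optimal solution. Then so has $\mathrm{LP}(y)$. For any optimal solution of $\mathrm{LP}(y)$, put $Z=\{i:\sigma_i(\hat x)\le\eta\}$. Then $\mathrm{QP}(y)$ has a KKT pair $(x^\circ,u^\circ)$ with $\sigma_i(x^\circ)=0$ for $i\in Z$ and $u_i^\circ=0$ for $i\notin Z$.
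\end{lemma}

\begin{proof}
See section~\ref{app:pilot}.
\end{proof}

Dropping the constant term of $\hat f$, we write $\mathrm{LP}(y)$ as $\max\{\hat\ell\T X:\hat GX\le\hat g+\hat Ey\}$. Its vector of multipliers $\hat u$ contains the $\nu_i$.

\subsection{The linear primal-dual framework}

Let
\[
p=6N+3rK,\qquad\Lambda=4^KNU^2,\qquad M=(p\Lambda)^{p+1}.
\]
For a vector $\beta$ of linear expressions, $\langle y,\beta\rangle$ stands for $\sum_jw_j$, where the $w_j$ are new continuous variables subject to
\begin{equation}\label{product}
|w_j|\le My_j,\qquad|\beta_j-w_j|\le M(1-y_j).
\end{equation}
For binary $y$, these constraints force $w_j=y_j\beta_j$, and they can be satisfied whenever $\|\beta\|_\infty\le M$.

\textbf{Interpolated Market Feasible Set (IMFS).} The market part consists of \eqref{primal}, \eqref{dual} and
\begin{equation}\label{F1}
\ell\T x+\mu\T y-\theta\ \ge\ b\T v+\langle y,d\rangle .
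\end{equation}
The pilot part, with one \emph{continuous} variable $z_i$ per row of $G$, is
\begin{gather}
\hat GX\le\hat g+\hat Ey,\qquad\hat G\T\hat u=\hat\ell,\qquad\hat u\ge0,\qquad
\hat\ell\T X\ge\hat g\T\hat u+\langle y,\hat E\T\hat u\rangle,\label{F2}\\
0\le z_i\le M\nu_i,\qquad0\le1-z_i\le M\big(\sigma_i(\hat x)+e_i-\eta\big)\qquad\forall i.\label{F3}
\end{gather}
The two parts are linked by
\begin{gather}
0\le\sigma(x^\circ)\le M(\mathbf1-z),\qquad0\le u^\circ\le Mz,\qquad\Gamma x^\circ+G\T u^\circ=\ell,\label{F4}\\
x_h=x_h^\circ\quad\forall h\in H,\qquad\theta=\ell\T x^\circ-g\T u^\circ-\langle y,E\T u^\circ\rangle.\label{F5}
\end{gather}

\begin{theorem}\label{thm:main}
IMFS has $O(N+rm\log(NU))$ variables and linear constraints, can be written down in polynomial time, and has no integer variable other than $y$. Moreover:

(I) At every feasible point of IMFS, $(y,x,\pi,v)$ satisfies the primal, dual and complementarity conditions \eqref{primal}, \eqref{dual}, \eqref{cc}, and $\theta=x\T\Gamma x$.

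(II) Every $(y,x,\pi,v)$ that satisfies \eqref{primal}, \eqref{dual}, \eqref{cc} and the price range condition \eqref{range} extends to a feasible point of IMFS with the same $y,x,\pi$. Only the multipliers $v_c$ of participants who own binary variables may have to be changed.
\end{theorem}

\begin{proof}
See section~\ref{app:main}.
\end{proof}

When $\Gamma=0$, we may set $\theta=0$ and delete \eqref{F2}--\eqref{F5}. For the products of \cite{mvv17}, what remains is their Theorem~1, up to the choice of constants. In their notation, $s_j-d_j^a=y_jd_j$ and $d^r_j\ge(1-y_j)d_j$ for a block bid, while $s_c=y_cd_c$ and $du^r_c\ge(1-y_c)d_c$ for a MIC bid.

The proof of (I) does not use the values of $K$ and $M$. Smaller values may therefore lose outcomes, but they never produce an inexact one.

\section{Including MIC bids}\label{sec:mic}

\subsection{Complex orders with interpolated suborders}

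For a sell order $c$ with fixed cost $F_c$ and variable cost $V_c$, the minimum income condition reads
\begin{equation}\label{mic}
-\pay_c\ \ge\ F_cy_c-V_c\sum_{h\text{ owned by }c}Q_hx_h .
\end{equation}
Both sides vanish if the order is rejected. In the expression \eqref{pay} for $\pay_c$, the product $y_c\T d_c$ is already available from \eqref{F1}. So if the suborders of $c$ are stepwise, \eqref{mic} is a linear constraint over IMFS, whatever the other bids are. If they are interpolated, we also need the individual term $x_c\T\Gamma_cx_c$, whereas IMFS supplies only the sum $\theta$ of these terms.

\subsection{Exact linearization of incomes}

Let $\Gamma^c$ be $\Gamma$ with the entries of all other participants set to zero. We introduce continuous variables $\xi^c,\omega^c,\theta_c$ and the adjoint system
\begin{gather}
\Gamma\xi^c+G\T\omega^c=\Gamma^cx,\qquad|G\xi^c|\le M(\mathbf1-z),\qquad|\omega^c|\le Mz,\label{adj1}\\
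\theta_c=\ell\T\xi^c+g\T\omega^c+\langle y,E\T\omega^c\rangle,\label{adj2}
\end{gather}
where absolute values are taken componentwise.

\begin{theorem}\label{thm:income}
Let $C'\subseteq C$, and add \eqref{adj1}--\eqref{adj2} to IMFS for each $c\in C'$, at a cost of $O(N)$ variables and constraints each. Statements (I) and (II) remain true, and $\theta_c=x_c\T\Gamma_cx_c$ at every feasible point. Hence the payment, utility and surplus of each $c\in C'$ are linear functions on the feasible set, and \eqref{mic} is a linear constraint.
\end{theorem}

\begin{proof}
The proof of (I) shows that, at a feasible point, $z$ is binary and $(x^\circ,u^\circ)$ is a KKT pair. If $z_i=1$, then $(G\xi^c)_i=\sigma_i(x^\circ)=0$. If $z_i=0$, then $\omega_i^c=u_i^\circ=0$. Therefore $(u^\circ)\T G\xi^c=0$ and $\sigma(x^\circ)\T\omega^c=0$. Multiply the equation in \eqref{adj1} by $x^\circ$, which agrees with $x$ on $H$:
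\[
x_c\T\Gamma_cx_c=(\ell-G\T u^\circ)\T\xi^c+\big(g+Ey-\sigma(x^\circ)\big)\T\omega^c=\ell\T\xi^c+(g+Ey)\T\omega^c=\theta_c .
\]
It remains to show that every feasible point of IMFS extends to the new variables. Let $G_Z$ consist of the rows of $G$ with $z_i=1$. We set the other entries of $\omega^c$ to zero, and must solve
\[
\begin{pmatrix}\Gamma&G_Z\T\\G_Z&0\end{pmatrix}\begin{pmatrix}\xi^c\\\omega^c_Z\end{pmatrix}=\begin{pmatrix}\Gamma^cx\\0\end{pmatrix}.
\]
A vector $(\xi,\omega)$ in the kernel of this symmetric matrix has $\xi\T\Gamma\xi=-(G_Z\xi)\T\omega=0$, so $\xi$ vanishes on $H$. The right-hand side is thus orthogonal to the kernel, and a solution exists. The right-hand side has entries at most $U$, so Observation~\ref{obs:cramer}(b) below gives a solution with entries bounded by $(p\Lambda)^p$. The entries of $\omega^c$, $G\xi^c$ and $E\T\omega^c$ are then bounded by $NU(p\Lambda)^p\le M$.
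\end{proof}

\section{Using the framework, and its limits}\label{sec:use}

\subsection{Welfare, traded volume and opportunity costs in the PCR market}

Consider the market of \cite{mvv17}, with block bids and stepwise MIC bids, but let each location and slot have a piecewise linear supply curve and demand curve. Suppose that the network has at most $m_0$ inequalities per slot, and that none of its rows or variables links two slots. An outcome is \emph{admissible} if it satisfies \eqref{range}, no accepted block loses money, and all MIC conditions hold.

\begin{corollary}
The admissible outcomes are exactly the projections of the feasible points of a MILP with one binary variable per block or MIC bid, and with
\[
O\big(N+|L|\,|T|\,(m_0+|L|)\log(NU)\big)
\]
variables and constraints. Maximizing welfare, maximizing the traded volume and minimizing the opportunity costs of rejected blocks are all MILPs of this size.
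\end{corollary}

\begin{proof}
Take the time slots as sectors. This is allowed because blocks and MIC bids link slots only through $y$. Then $r\le2|L||T|$ and $m\le m_0+4|L|$. Let $w_j=y_jd_j$ be the product variables of \eqref{F1}. Add to IMFS the range \eqref{range}, the inequalities $w_j\ge0$ for the blocks, and \eqref{mic} in the linear form given by \eqref{pay}. These conditions depend only on $(y,x,\pi)$, so Theorem~\ref{thm:main} gives the first claim.

Welfare equals $\ell\T x+\mu\T y-\theta/2$, and the traded volume is linear in $(x,y)$. For opportunity costs, minimize $\sum_jo_j$ subject to $o_j\ge0$ and $o_j\ge d_j-w_j$ for each block $j$.
\end{proof}

For a fixed network and horizon, the size is $O(N+\log U)$, against $O(N)$ for stepwise curves in \cite{mvv17}. If load gradients or curtailable blocks link the slots, Theorem~\ref{thm:main} applies with one sector and gives the size $O(N+rN\log(NU))$.

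\subsection{No compact formulation for curves of degree two}

The number of integer variables in Theorem~\ref{thm:main} cannot be lowered in general, by the parity argument of \cite{lubin}. Suppose that all $2^n$ selections of $n$ blocks occur, and that a MILP containing $y$ has fewer than $n$ integer variables. Then two feasible points with different $y$ have integer variables of equal parities, and their midpoint is feasible with a fractional $y$.

We now show that the degree of the curves cannot be raised either. The market $\mathcal M_n$ has one location and one slot. It has $n$ buy blocks of quantities $2^j/4$, $j=0,\dots,n-1$, all with limit price $2^n$. Two sellers each offer up to $2^n$ MW. At quantity $q$, the marginal price of the first is $q$ and that of the second is $q^2$. We take $\bar\pi=4^n$ and define admissible outcomes as before.

\begin{theorem}\label{thm:lower}
Consider a MILP with real coefficients and any number of auxiliary continuous and integer variables. If its projection on $(y,\pi)$ equals that of the admissible outcomes of $\mathcal M_n$, then it has at least $2^{n-1}/n^2$ nonzero coefficients, counting right-hand sides.
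\end{theorem}

\begin{proof}
A selection $y\ne0$ has demand $D=\frac14\sum_j2^jy_j$. Its price is the unique solution of $\pi+\sqrt\pi=D$. Since $0<\pi<2^n$, the outcome is admissible. Solving the equation gives
\begin{equation}\label{root}
\sqrt{4D+1}=2D+1-2\pi,
\end{equation}
and $4D+1$ takes every integer value from $2$ to $2^n$.

Let $\zeta=(\zeta_1,\dots,\zeta_S)$ list the nonzero coefficients of the MILP, one per position. For a prime $k\le2^n$, take a feasible point with $4D+1=k$. Freeze $y$ and all integer variables at their values; $\pi$ is irrational, so it is not among them. What remains is a nonempty polyhedron on which $\pi$ is constant.

By Observation~\ref{obs:cramer} and Cramer's rule, this constant is a ratio of two determinants. The entries in each of their rows are integer linear combinations of the coefficients of one constraint, and different rows come from different constraints. Both determinants therefore have degree at most one in each $\zeta_i$. By \eqref{root},
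\[
\sqrt k=\Phi_k(\zeta)/\Psi_k(\zeta),\qquad\Psi_k(\zeta)\ne0,
\]
for polynomials $\Phi_k,\Psi_k$ over $\mathbb Q$ of degree at most one in each variable.

Let $\Pi$ be the number of primes up to $2^n$. For each set $I$ of these primes,
\[
\prod_{k\in I}\sqrt k\ \prod_k\Psi_k(\zeta)=\prod_{k\in I}\Phi_k(\zeta)\prod_{k\notin I}\Psi_k(\zeta).
\]
Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ \cite{besicovitch}, so the $2^\Pi$ left sides are independent. The right sides lie in the rational span of the $(\Pi+1)^S$ monomials in $\zeta$ with all exponents at most $\Pi$. Hence $2^\Pi\le(\Pi+1)^S\le2^{nS}$, that is, $S\ge\Pi/n$. Finally, Chebyshev's estimate $2^{2^{n-1}}\le\binom{2^n}{2^{n-1}}\le(2^n)^\Pi$ gives $\Pi\ge2^{n-1}/n$.
\end{proof}

\section{Conclusions}

Stepwise curves are not needed for an exact linear description of European day-ahead auctions. With piecewise linear curves, outcomes, welfare and incomes are all described by a compact MILP whose integer variables are the acceptance decisions alone. With one parabolic curve this can fail, even if integer variables are added. We leave open whether the dependence of the size on $\log U$ can be removed, and whether moderate values of $K$ and $M$ retain the optimal outcomes of realistic instances.

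\appendix
\section{Proofs deferred from the main text}

We use three standard facts, for which see \cite{schrijver}. Bounds on entries and subdeterminants refer to absolute values.

\begin{observation}\label{obs:cramer}
Take a feasible system of linear equations and inequalities, and a linear objective (possibly zero) with a finite optimum. Some optimal point is obtained by setting some unknowns to zero and solving a nonsingular square subsystem with equality. If the matrix is integer, Cramer's rule gives the following for this point.

(a) If all subdeterminants are at most $\Delta$, and the right-hand side lies in $D^{-1}\mathbb Z$, then the point lies in $(DD')^{-1}\mathbb Z$ for an integer $1\le D'\le\Delta$.

(b) If there are at most $p$ unknowns, and the matrix and the real right-hand side have entries at most $\Lambda$, then all subdeterminants and all entries of the point are at most $(p\Lambda)^p$.
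\end{observation}

\begin{observation}\label{obs:lines}
Suppose that deleting at most $k$ lines (rows or columns) of a matrix, each of $1$-norm at most $NU$, leaves only subdeterminants $0,\pm1$. Then, by Laplace expansion along these lines, all subdeterminants of the matrix are at most $(NU)^k$.
\end{observation}

\begin{observation}[Goldman and Tucker \cite{goldman}]\label{obs:gt}
If a linear program in inequality form has an optimal solution, then it has an optimal primal-dual pair in which, for each inequality, exactly one of the slack and the multiplier is positive.
\end{observation}

\subsection{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

\begin{proof}
Let $\Delta=(NU)^{2m+1}$. The choice of $K$ and $\eta$ gives
\begin{equation}\label{small}
\eta\le(NU)^{-4m-3}<\Delta^{-2},\qquad NU^2\delta\le\eta^2/2 .
\end{equation}
The KKT conditions split into one system per sector, zero rows of $G$ being assigned to any sector.

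\emph{Step 1: a KKT pair with small denominators.} Take any KKT pair $(x',u')$ and fix a sector. Replace by its value each $x_h$ with $h\in H$ and $x'_h\in\{0,1\}$. At most one variable per curve remains. In the remaining unknowns, consider the system $\Gamma x+G\T u=\ell$ together with
\[
\sigma_i(x)=0,\ u_i\ge0\quad\text{if }\sigma_i(x')=0,\qquad\qquad\sigma_i(x)\ge0,\ u_i=0\quad\text{otherwise}.
\]
This system is feasible and has integer data, and its solutions satisfy the KKT conditions of the sector.

Delete from its matrix the rows of $G$ that are not bounds, the columns of their multipliers, and the columns of the remaining $x_h$, $h\in H$. These are at most $2m$ lines, each of $1$-norm at most $NU$. What is left has entries $0,\pm1$. Its rows coming from $\Gamma x+G\T u=\ell$ have disjoint supports, because the multiplier of a bound occurs in at most one of them. Every other row has at most one nonzero entry. So its subdeterminants are $0,\pm1$.

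By Observations~\ref{obs:lines} and~\ref{obs:cramer}(a), the system has a solution with a common denominator $D\le\Delta$. Combining the sectors, each with its own $D$, gives a KKT pair $(x^*,u^*)$. In particular,
\begin{equation}\label{ugap}
u_i^*>0\ \Longrightarrow\ u_i^*\ge1/\Delta .
\end{equation}

\emph{Step 2: the pilot is nearly optimal for $\mathrm{QP}(y)$.} For $0\le\tau\le\min(x,1-x)$ we have $x^2\le x-\tau+\tau^2$, with equality when $\tau=\min(x,1-x)$. At a feasible point of $\mathrm{LP}(y)$, the inequalities $\tau_h\ge0$ and $\gamma_h\le U^2\alpha_h^2$, with Lemma~\ref{lem:fold}, give
\[
\sum_{h\in H_k}\gamma_h\tau_h^2\le U^2a_{k,0}^2\le U^2\varphi(a_k).
\]
Hence $\hat f\le f(\hat x)\le f(x^*)$ at every feasible point.

Now choose $\hat x=x^*$, $\tau_h=\min(x_h^*,1-x_h^*)$ and $e_i=\eta$. Each curve has at most one nonzero $\tau_h$, and $\tau_h\le\frac12$. Also $\alpha_h\le1$ and $\alpha_h^2-\gamma_h/U^2\le2\delta$. So $0\le a_{k,0}\le1$, and Lemma~\ref{lem:fold} lets us choose $a_k$ with
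\[
U^2\varphi(a_k)\le\sum_{h\in H_k}\gamma_h\tau_h^2+2U^2\delta .
\]
This point is feasible. Its value falls short of $f(x^*)$ by at most $U^2\delta$ per curve and $\delta$ per row of $G$, hence by at most $NU^2\delta$ in total.

Thus $\mathrm{LP}(y)$ is feasible and bounded, and by \eqref{small} every optimal solution has $f(\hat x)\ge\hat f\ge f(x^*)-\eta^2/2$. Identity \eqref{growth} now gives
\[
(u^*)\T\sigma(\hat x)+\tfrac12\sum_{h\in H}\gamma_h(\hat x_h-x_h^*)^2\le\eta^2/2 .
\]
Since $\gamma_h\ge1$ on $H$, we get $|\hat x_h-x_h^*|\le\eta$ for $h\in H$. If $u_i^*>0$, then \eqref{ugap} gives $\sigma_i(\hat x)\le\Delta\eta^2/2\le\eta$. So $u^*$ vanishes outside $Z$.

\emph{Step 3: rounding.} In each sector, minimize $\varepsilon\ge0$ subject to
\[
\sigma(x)\ge0,\qquad\sigma_i(x)\le\varepsilon\quad(i\in Z),\qquad|x_h-x_h^*|\le\varepsilon\quad(h\in H).
\]
By Step 2, $(\hat x,\eta)$ is feasible. Delete the column of $\varepsilon$, and the at most $2m$ rows that come from rows of $G$ other than bounds. Each of these lines has $1$-norm at most $NU$; for the column, the norm is at most $2N$. Every remaining row has at most one nonzero entry, equal to $\pm1$. So all subdeterminants of the system are at most $\Delta$.

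The right-hand side lies in $D^{-1}\mathbb Z$. By Observation~\ref{obs:cramer}(a), the minimum is either zero or at least $\Delta^{-2}$. It is at most $\eta<\Delta^{-2}$, so it is zero.

Let $x^\circ$ combine the minimizers of all sectors. It is feasible, its slacks vanish on $Z$, and $\Gamma x^\circ=\Gamma x^*$. With $u^\circ=u^*$, it is the required pair.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The system \eqref{F2} has $O(N+rK)$ variables and constraints, and the rest of IMFS has $O(N)$. All constants can be computed in polynomial time, since $K$ and $\log M$ are polynomial in the input length.

(I) As $y$ is binary, each $\langle y,\beta\rangle$ equals $y\T\beta$. Conditions \eqref{F2} then give $\hat u\T(\hat g+\hat Ey-\hat GX)\le0$. All terms of this sum are nonnegative, so all vanish. For the rows \eqref{threshold}, this says that $\nu_i=0$ or $\sigma_i(\hat x)+e_i-\eta=0$. By \eqref{F3}, $z_i=0$ in the first case and $z_i=1$ in the second.

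Since $z$ is binary, \eqref{F4} makes $(x^\circ,u^\circ)$ a KKT pair of $\mathrm{QP}(y)$. Multiplying the equation in \eqref{F4} by $x^\circ$ and using \eqref{F5},
\[
x\T\Gamma x=(x^\circ)\T\Gamma x^\circ=\ell\T x^\circ-(g+Ey)\T u^\circ=\theta .
\]
So \eqref{F1} is the inequality \eqref{gap}, and Lemma~\ref{lem:gap} gives \eqref{cc}.

(II) The given $x$ is optimal for $\mathrm{QP}(y)$, so Lemma~\ref{lem:pilot} applies. Write $\Theta=(p\Lambda)^p$, and note that $M\ge3NU\Theta$. We construct the three groups of variables in turn.

\emph{The pilot.} Apply Observation~\ref{obs:gt} to $\mathrm{LP}(y)$, and let $\hat Z$ be the set of rows with a positive multiplier. Maximize $\kappa\in[0,1]$ over the triples $(X,\hat u,\kappa)$ such that $\hat G\T\hat u=\hat\ell$ and:
\begin{itemize}
\item each row in $\hat Z$ has slack $0$ and multiplier at least $\kappa$;
\item each other row has slack at least $\kappa$ and multiplier $0$.
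\end{itemize}
The maximum is positive, and every feasible triple gives an optimal primal-dual pair of $\mathrm{LP}(y)$.

If $G$ has $n_1$ rows and $n_2$ columns, this system has $n_2+4|H|+r+4n_1+3rK+1\le p$ unknowns. Its coefficients and right-hand sides are multiples of $\delta$ bounded by $NU^2$. Multiplying each row by $4^K$ makes them integers bounded by $\Lambda$. By Observation~\ref{obs:cramer}, some optimal triple has entries at most $\Theta$ and $\kappa\ge1/\Theta\ge1/M$. For this triple $\|\hat E\T\hat u\|_\infty\le2NU\Theta\le M$, so \eqref{F2} holds.

Set $z_i=1$ if row $i$ of \eqref{threshold} belongs to $\hat Z$, and $z_i=0$ otherwise. Then \eqref{F3} holds, because $M\kappa\ge1$. Optimality in $\mathrm{LP}(y)$ forces $e_i=\max(0,\eta-\sigma_i(\hat x))$. So row $i$ of \eqref{threshold} is tight exactly when $\sigma_i(\hat x)\le\eta$, and $z$ is the indicator vector of the set $Z$ of Lemma~\ref{lem:pilot}.

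\emph{The link.} By that lemma, the system
\[
\Gamma x^\circ+G\T u^\circ=\ell,\qquad\sigma_i(x^\circ)=0,\ u_i^\circ\ge0\quad(i\in Z),\qquad\sigma_i(x^\circ)\ge0,\ u_i^\circ=0\quad(i\notin Z)
\]
is feasible. Observation~\ref{obs:cramer}(b) gives a solution with entries at most $\Theta$. The entries of $u^\circ$, $\sigma(x^\circ)$ and $E\T u^\circ$ are then at most $2NU\Theta\le M$. So \eqref{F4} holds, and we can define $\theta$ by \eqref{F5}. Both $x$ and $x^\circ$ are optimal for $\mathrm{QP}(y)$, so they agree on $H$ by \eqref{growth}. Thus all of \eqref{F5} holds, and $\theta=x\T\Gamma x$ as in (I).

\emph{The market.} For each participant $c$ who owns a binary variable, the given $v_c$ solves the system
\[
A_c\T v_c=\ell_c-\Gamma_cx_c-P_c\T\pi,\qquad v_c\ge0,\qquad v_i=0\text{ on the rows of $c$ that are slack at }x .
\]
By \eqref{range}, and since $0\le x_h\le1$ on $H$, its right-hand side has entries at most $NU^2\le\Lambda$. Using Observation~\ref{obs:cramer}(b), replace $v_c$ by a solution with entries at most $\Theta$. This preserves \eqref{dual} and \eqref{cc}.

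No other multipliers occur in $B\T v$, so $\|d\|_\infty\le U+NU\Theta+NU^2\le M$. The constraints \eqref{product} for $\langle y,d\rangle$ can therefore be satisfied, and \eqref{F1} follows from Lemma~\ref{lem:gap}.
\end{proof}

\end{document}
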